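# Between sampling and counting: optimal space for fixed-size itemset supports in transactional streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream of $m$ transactions, each containing at most $\ell$ out of $n$ items, is to be summarized so that the support of any set of at most $r$ items can be estimated within $\varepsilon m$. The standard solutions either sample transactions, using space about $\ell/\varepsilon^2$, or count their subsets, using space about $\ell^r/\varepsilon$. We show that both can be beaten by a polynomial factor, and we determine the optimal space.

For fixed $r\ge2$, every $\ell\ge r$, every $\varepsilon$ below a constant depending on $r$, and success probability $2/3$ per query, the answer is

$$\Theta\left(\min\left\{\frac{\ell}{\varepsilon^2},\ \ \frac{\ell^{(r+1)/2}}{\varepsilon}\sqrt{\log\Big(2+\frac1{\varepsilon^2\ell^{r-1}}\Big)},\ \ \frac{\ell^r}{\varepsilon}\right\}\right)$$

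bits. The upper bound is a one-pass algorithm that uses $O(\log(nm))$ additional bits. It keeps a sample that is too small to be accurate, together with a sketch of the sample's error. The lower bound holds for arbitrary summaries, provided $n\ge\ell/\varepsilon$ and $m\ge C_r/\varepsilon^2$. We also give bounds for itemsets of unrestricted size and an application to Jaccard similarity in skewed transactional streams.

## 1 Introduction

Frequent itemsets, association rules and similarities between items are all computed from supports, the numbers of transactions that contain given sets of items [1]. When the transactions can be read only once, supports must be estimated from a summary. Two kinds of summary have been in use for more than twenty years.

The first is a sample of the transactions [22, 8]. An additive error of $\varepsilon m$ requires about $1/\varepsilon^2$ of them, each with up to $\ell$ items. Min-wise hashing of transaction identifiers [10] is a refinement in which the sampling rate depends on the item. The second kind feeds all subsets of size at most $r$ of each transaction to a frequent items algorithm [17, 16, 9, 11]. This needs about $\ell^r/\varepsilon$ counters in the worst case, also in the faster implementation for pairs by Pagh [18]. Sampling has the better dependence on the width $\ell$, and counting has the better dependence on the accuracy.

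Kutzkov [14] combined min-wise hashing with frequent items sketches. On Zipfian data with parameter $z>1$, his algorithm collects $s$ min-wise samples for each of the $k$ most frequent items in space about $(k+\ell)s$. He points out that $\ell$ is large in many domains. The estimates still come from samples, so $s$ is quadratic in $1/\varepsilon$. This raises the question of what the joint dependence on width and accuracy really is, and whether one must choose between sampling and counting at all.

**Problem statement and results.** An *$\varepsilon$-estimator* summarizes a stream of $m$ transactions of width at most $\ell$. For each fixed set of at most $r$ items, it must return the support within $\varepsilon m$ with probability at least $2/3$. Put $L=\ell^{r-1}$ and

$$\Psi(\ell,\varepsilon)=\frac{\ell}{\varepsilon}\,\min\left\{\frac1\varepsilon,\ \sqrt{L\log\Big(2+\frac1{\varepsilon^2L}\Big)},\ L\right\}.$$

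Theorem 1 shows that the optimal space is $\Theta(\Psi)$ bits, up to an additive $O(\log(nm))$. Here $r\ge2$ is fixed and $\ell\ge r$. The lower bound assumes that $\varepsilon$ is below a constant, $n\ge\ell/\varepsilon$ and $m\ge C_r/\varepsilon^2$.

Thus sampling is optimal only while $\varepsilon=\Omega(L^{-1/2})$, and counting only once $\varepsilon$ is exponentially small in $L$. In between, the optimum is the second term. For pairs it is $\ell^{3/2}/\varepsilon$ times the square root of a logarithm, and this last factor is necessary too.

Theorem 2 lets $r$ grow. For itemsets of all sizes it replaces the factor $2^\ell$ in the counting bound by $2^{\ell/2}\sqrt{\ell\log(1/\varepsilon)}$, and shows that $2^{\ell/2}/\ell$ is necessary when $\varepsilon\le\ell^{-5\ell}$. Corollary 1 answers all queries simultaneously at a logarithmic extra cost. Corollary 2 solves the similarity problem of [14], for transactional streams of known length, in space linear in $1/\varepsilon$.

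**Earlier work.** Liberty, Mitzenmacher, Thaler and Ullman [15] studied itemset summaries in terms of the total number $d$ of items. For $r\ge3$ and roughly $1/\varepsilon^2\le d^{r-2}$, they proved that the $O(d/\varepsilon^2)$ bits of a sample are optimal up to an iterated logarithm. They also note that a result of Van Gucht et al. [23] gives $\Omega(d/\varepsilon^2)$ for pairs when $\varepsilon>d^{-1/2}$. With $d=\ell$, these results cover much of the first range of $\Psi$. To our knowledge, the algorithm for the second range and the lower bounds for the second and third are new. Lower bounds for threshold queries and for finding similar pairs appear in [20] and [6]. Bhattacharyya, Dey and Woodruff [5] obtained bit-optimal bounds for frequent single items.

Sampling and sketching have been balanced before, for cut queries [3] and for per-item quantiles in SQUAD [21]. From the latter we take the idea of letting a sample cover the time before an item is monitored. The way our two errors multiply is analogous to classical entropy estimates based on Maurey's sampling argument [7]. To remove logarithmic factors we use geometrically varying buffer sizes [12], unbiased rounding relative to the norm [2], and the accelerated counters of [5]. Tensor products are a standard tool in lower bounds for marginals [13, 15].

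## 2 Notation

An *itemset* is a nonempty set of at most $r$ items. Its support in the stream is $f(I)$, and its support in a list $R$ of transactions is $f_R(I)$. We view $f$ and $f_R$ as vectors indexed by itemsets. A transaction contains at most

$$Q=\sum_{j=1}^r\binom{\ell}{j}$$

itemsets, and $\ell\le Q\le\ell^r$. We write $\log$ for the binary logarithm and assume $0<\varepsilon\le1/2$.

Space is the worst-case number of bits carried from one transaction to the next, including hash functions. Algorithms may draw fresh uniform random integers. Our lower bounds hold in a stronger model: the summary may be computed with unlimited access to the data, and shared randomness is free.

For constant $t$, a $t$-wise independent function from $\lambda$-bit strings to a range of size $B$, a power of two, is described by $O(\lambda+\log B)$ bits. For $a\ge1$, a ground set of size at most $a\ell$ has at most $(ea)^\ell$ subsets of size at most $\ell$. Such subsets therefore have names of $O(\ell\log(2a))$ bits.

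**Sketches.** We use one row of CountSketch [9]. Let $h$ and $\sigma$ be pairwise independent functions on itemsets, chosen independently of each other. The values of $\sigma$ are $\pm1$. Every table length $B$ is a power of two that divides the size of the range of $h$. For a vector $x$ and a table $c$ of length $B$, define

$$\mathrm{sk}_B(x)[b]=\sum_{I:\,h(I)\bmod B=b}\sigma(I)x(I),\qquad c\langle I\rangle=\sigma(I)\,c[h(I)\bmod B],\qquad \mathrm{ms}(c)=\frac{\|c\|^2}{B}.$$

If $x$ is independent of $h$ and $\sigma$, expanding the squares gives

$$\mathbb E\,\mathrm{ms}(\mathrm{sk}_B(x))=\frac{\mathbb E\|x\|^2}{B},\qquad \mathbb E\big(\mathrm{sk}_B(x)\langle I\rangle-x(I)\big)^2\le\frac{\mathbb E\|x\|^2}{B}.\tag{1}$$

To *unfold* a table is to concatenate it with itself. This changes neither $\mathrm{ms}(c)$ nor any $c\langle I\rangle$.

**Short streams.** For a power of two $D$, a stream is *$D$-short* if it has at most $D^2$ transactions over a ground set of at most $2\ell D$ items. On such streams we aim for expected absolute error $O(D)$. Lemma 5 reduces the general problem to this case with $D=\Theta(1/\varepsilon)$.

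**Skewed distribution.** Let $f_1\ge f_2\ge\cdots$ be the supports of single items. The stream is *$(k,\beta)$-skewed* if $f_k\ge1$ and $\sum_{i>k}f_i\le\beta kf_k$. Zipfian supports $f_i=f_1i^{-z}$ with $z>1$ satisfy the latter inequality with $\beta=1/(z-1)$. Only Corollary 2 assumes skew.

## 3 The algorithm

A sample of $s$ transactions estimates the vector $f$ with expected squared Euclidean error at most $m^2Q/s$. Although we cannot store the error vector, we can maintain a linear sketch of it. With $B$ counters, the sketch recovers each coordinate of the error vector with variance at most $m^2Q/(sB)$.

The two resources multiply in the accuracy but only add in the space. If a transaction takes $\lambda$ bits, we minimize $s\lambda+B$ subject to $sB=Q/\varepsilon^2$ and obtain about $\sqrt{Q\lambda}/\varepsilon$. Procedure RESIDUALSKETCH in Figure 1 implements this idea.

To obtain the optimal number of bits, each counter must take $O(1)$ bits on average. Rounding after every update would accumulate too much error, so we round only when merging summaries.

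Consider a $D$-short stream whose transactions and itemsets have $\lambda$-bit names, where $\lambda$ is a power of two. Put $\bar Q=Q+\lambda$. If $D^2\lambda<16\bar Q$, we store the stream. Otherwise, let $i^*$ be the largest integer with $16^{i^*}\le D^2\lambda/\bar Q$, and put

$$s=D^2/8^{i^*},\qquad B_i=2^is\lambda\quad(0\le i\le i^*).$$

Since $16^{i^*}\le D^2$, the number $s$ is a power of two and $s\ge\sqrt D$.

A *level-$i$ summary* $(R,c)$ represents $8^is$ consecutive transactions. The list $R$ contains $2^is$ of them, each with weight $4^i$, and $c$ is an integer table of length $B_i$. Arriving transactions enter a buffer. When the buffer holds $s$ transactions, it becomes a level-0 summary with a zero table. Whenever eight summaries have the same level, MERGE replaces them by one summary of the next level. All tables use the same $h$ and $\sigma$.

```
RESIDUALSKETCH
Input: stream, rate p with 1/p an integer, table length B
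1: R = empty list, c = zero table of length B
2: for each transaction T do
3:     set Y = 1 with probability p, and Y = 0 otherwise
4:     if Y = 1 then append T to R
5:     for each itemset I ⊆ T do add (1 − Y/p)·σ(I) to c[h(I) mod B]
6: on query I return f_R(I)/p + c<I>

MERGE
Input: summaries (R_1,c_1), ..., (R_8,c_8) of level i−1
1: R' = concatenation of R_1, ..., R_8
2: split R' into groups of four
3: R = one uniformly random transaction from each group
4: x = 4^(i−1)·f_R' − 4^i·f_R
5: c' = unfold(c_1) + ... + unfold(c_8) + sk_{B_i}(x)
6: Γ = smallest number in {1,2,4,...} with Γ ≥ sqrt(ms(c'))/2
7: c = c' with each entry rounded at random, without bias,
       to a neighbouring multiple of Γ
8: return (R,c)

SUPPORTESTIMATOR
Input: itemset I
1: y = support of I in the buffer
2: for each stored summary (R,c), of level i, do add 4^i·f_R(I) + c<I> to y
3: return y
```

Figure 1: The basic estimator, and the two procedures of its bit-optimal version.

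## 4 Analysis

We first analyze the procedures of Figure 1.

**Lemma 1** *The estimate of RESIDUALSKETCH has mean squared error at most $(1/p-1)\sum_I f(I)/B$.*

**Proof:** The final table is $\mathrm{sk}_B(x)$ for $x=f-f_R/p$, and $\mathbb E\,x(I)^2=(1/p-1)f(I)$. The error is $\mathrm{sk}_B(x)\langle I\rangle-x(I)$, so (1) applies. □

**Lemma 2** *On $D$-short streams with $\lambda$-bit names, the merging algorithm uses $O(D\sqrt{\lambda(Q+\lambda)})$ bits and has mean squared error at most $30D^2$.*

**Proof:** If the stream is stored, there is no error and the space is $O(D^2\lambda)=O(D\sqrt{\lambda\bar Q})$. Assume otherwise.

Put $v_i=16^i\bar Q/\lambda$ and fix an itemset $I$. The *error* $e$ of a level-$i$ summary is $4^if_R(I)+c\langle I\rangle$ minus the support of $I$ in the transactions it represents. We prove two claims by induction on $i$:

- Conditioned on $h,\sigma$, the error $e$ and all entries of $c$ have mean zero.
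- $\mathbb E\,\mathrm{ms}(c)\le4v_i$ and $\mathbb E\,e^2\le4v_i$.

Both hold at level 0. Consider a call of MERGE. Conditioned on $h,\sigma$, the eight inputs are independent. Conditioned also on the inputs, $x$ is a sum of $2^is$ independent mean-zero vectors, one per group, each with expected squared norm at most $16^iQ$. Hence $\mathbb E\|x\|^2/B_i\le v_i$. The lists never depend on $h$ or $\sigma$, so (1) applies to $x$. All cross terms vanish, and

$$\mathbb E\,\mathrm{ms}(c')\le8\cdot4v_{i-1}+v_i=3v_i.$$

If $\Gamma=1$, rounding changes nothing, because $c'$ is integral. Otherwise $\Gamma^2<\mathrm{ms}(c')$. In both cases the rounding error of each entry has conditional mean zero and conditional variance at most $\mathrm{ms}(c')/4$. Thus $\mathbb E\,\mathrm{ms}(c)\le3v_i+\frac34v_i\le4v_i$.

By the definition of $x$, the new error is

$$e=\sum_{j=1}^8e_j+\big(\mathrm{sk}_{B_i}(x)\langle I\rangle-x(I)\big)+(c-c')\langle I\rangle .$$

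Each of these ten terms has mean zero conditioned on $h,\sigma$ and the preceding terms. Therefore $\mathbb E\,e^2\le 8\cdot4v_{i-1}+v_i+\frac34v_i\le4v_i$, which completes the induction.

At query time there are at most seven summaries per level, and their errors are uncorrelated. Since $v_{i^*}\le D^2$, the mean squared error is at most $28\sum_{i\le i^*}v_i\le30D^2$.

It remains to bound the space. The list of a level-$i$ summary takes $B_i$ bits. By Cauchy–Schwarz,

$$\sum_b|c[b]|/\Gamma\le B_i\big(\sqrt{\mathrm{ms}(c')}/\Gamma+1\big)\le3B_i,$$

so the integers $c[b]/\Gamma$ can be written in signed unary with $O(B_i)$ bits. We must also store $\log\Gamma$. In every merge, $\sqrt{\mathrm{ms}(c')}\le\sum_j\sqrt{\mathrm{ms}(c_j)}+\|x\|_1$, where $\|x\|_1\le2^{\lambda+1}D^2$, and rounding at most doubles this quantity. Hence $\log\Gamma=O(\lambda+\log D)=O(B_0)$. The hash functions take $O(\lambda+\log B_{i^*})$ bits. Summing over the levels gives

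$$O(B_{i^*})=O(\lambda D^2/4^{i^*})=O\big(D\sqrt{\lambda\bar Q}\big).\qquad\square$$

The next two lemmas give versions of counting and sampling without superfluous logarithmic factors. The first follows the idea of [5].

**Lemma 3** *On $D$-short streams, expected absolute error $5D$ can be achieved with $O(QD)$ bits.*

**Proof:** Hash itemsets pairwise independently to $B$ counters, where $B$ is the power of two in $[QD,2QD)$. The hash function takes $O(\ell\log(2D)+\log B)=O(QD)$ bits. Each occurrence of an itemset increments its counter approximately: a counter with value $y$ grows by

$$a(y)=\max\{1,\ D/2^{\lfloor y/D\rfloor}\}$$

with probability $1/a(y)$. The estimate for $I$ is the value of its counter.

Conditioned on the hash function, the counters are independent and unbiased. An increment at value $y$ contributes variance $a(y)-1$, and the expected number of increments made at that value is at most $a(y)$. For $j<\log D$, the interval $[jD,(j+1)D)$ contains $2^j$ reachable values. So each counter has variance at most $\sum_j2^j(D/2^j)^2\le2D^2$. Collisions add at most $QD^2/B\le D$ in expectation.

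A value $y$ is encoded by $j=\lfloor y/D\rfloor$ in unary and at most $j$ further bits. The table therefore takes $O(B)$ bits as long as the counters sum to at most $2BD$. If their sum ever exceeds this bound, we stop and answer zero to all queries. Without stopping, the sum never decreases, and its final value has mean at most $BD$ and variance at most $2BD^2$. So we stop with probability at most $2/B$. The expected error is at most $\sqrt2D+D+2D^2/B\le5D$. □

**Lemma 4** *Fix $r$, and let $1/\theta\le D$ be a power of two. A $D$-short stream can be summarized in one pass with $O(\theta D^2\ell\log(2/\theta))$ bits so that the following holds. For any given prefix and any itemset $I$ with support at most $\theta D^2$ in that prefix, this support can be estimated with expected absolute error $O(D)$.*

**Proof:** Split the stream into blocks of $1/\theta$ transactions and choose a uniformly random transaction $T_j$ from block $j$. Let $P$ be the power of two in $[\ell/\theta,2\ell/\theta)$. Instead of $T_j$, store $r$ CountSketch rows of length $P$ of its indicator vector, which is indexed by items. Row $a$ uses a pairwise independent bucket function and a 4-wise independent sign function on the pairs $(j,u)$, where $u$ is an item. These $2r$ functions are mutually independent.

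A row is an integer vector whose absolute values sum to at most $\ell$. There are at most $2^\ell\binom{P+\ell}{\ell}$ such vectors, so a row takes $O(\ell\log(2/\theta))$ bits. The functions take $O(\log(2\ell D))$ bits, which is within the claimed bound.

Let $I=\{u_1,\dots,u_{r'}\}$ and condition on the chosen transactions. Let $z_{j,a}$ be the estimate of $\mathbf 1[u_a\in T_j]$ from row $a$. It is unbiased and has variance at most $\ell/P\le\theta$. By 4-wise independence, $z_{j,a}$ and $z_{j',a}$ are uncorrelated for $j\ne j'$. Since the rows are independent, the products $Z_j=\prod_{a\le r'}z_{j,a}$ are also uncorrelated, and

$$\mathbb EZ_j=\mathbf 1[I\subseteq T_j],\qquad \mathbb EZ_j^2\le2^r\big(\mathbf 1[I\subseteq T_j]+\theta\big).$$

Return $\theta^{-1}\sum_jZ_j$, summed over the blocks that lie entirely in the prefix. Let $F\le\theta D^2$ be the support of $I$ in these blocks. The estimate has mean $F$. Including the randomness of the sample, its variance is at most

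$$F/\theta+2^r\theta^{-2}(\theta F+\theta^2D^2)=O(D^2).$$

The omitted partial block contributes at most $1/\theta\le D$. □

We now pass from short streams to arbitrary ones.

**Lemma 5** *Suppose that for every power of two $D$, some one-pass algorithm has expected absolute error at most $CD$ on $D$-short streams and uses at most $S(D)$ bits. Assume that $S(D)\ge\ell D$ and that $S(D)/D$ is nondecreasing. Let $D_0$ be the smallest power of two that is at least $12(C+2)/\varepsilon$. Then there is a one-pass $\varepsilon$-estimator with $O(S(D_0)+\log(nm))$ bits that does not need to know $m$.*

**Proof:** Epoch $i$ consists of transactions $2^i,\dots,2^{i+1}-1$. During epoch $i$ we run one copy of the algorithm for each $D\in\{1,2,4,\dots,D_0\}$. Its input is prepared in two steps.

First, items are mapped by a pairwise independent function $g$ to a range whose size is the power of two in $[\ell D,2\ell D)$. All copies use residues of a single function. A query $I$ becomes $g(I)$. If $I\subseteq T$, then $g(I)\subseteq g(T)$. Otherwise this inclusion has probability at most $1/D$. The expected change in support is thus at most $2^i/D$.

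Second, put $w=2^i/D^2$. If $w\le1$, feed every transaction $1/w$ times. If $w>1$, feed one uniformly random transaction from each block of $w$. For this, accept the $j$th transaction of a block with probability $1/(w-j+1)$ if none has been accepted yet, which requires one bit of state. In both cases, multiply the answer by $w$. The step is unbiased, also in an unfinished epoch, and has standard deviation at most $wD=2^i/D$.

Each copy therefore estimates the support in its epoch with expected error at most $(C+2)2^i/D$.

When an epoch is $a$ epochs old, we retain only its copies with $D\le D_a:=D_0/2^{\lfloor a/2\rfloor}$ and query the most accurate one. If $D_a<1$, we answer zero for that epoch, with error at most $2^i\le2^i/D_a$. The total expected error is at most

$$(C+2)\sum_{a\ge0}\frac{m2^{-a}}{D_a}\le\frac{4(C+2)m}{D_0}\le\frac{\varepsilon m}{3},$$

and Markov's inequality applies. The copies use $\sum_a\sum_{D\le D_a}S(D)\le8S(D_0)$ bits. The function $g$ and the stream position use $O(\log(nm\ell D_0))$ bits. □

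For the lower bound we hide Gaussian vectors in the supports. Each vector belongs to an item, and the item joins only those transactions that are unusually well aligned with its vector. Requiring an alignment of $t$ standard deviations gains a factor $t$ in the bound. This is the source of the square root of the logarithm in $\Psi$. Let $\varphi$ denote the standard normal density.

**Lemma 6** *Let $G\ge1$ be an integer, and let $X$ be a random subset of a finite set $U$ with $|X|\le\ell-G$. Let $\chi(X)\in\mathbb R^d$ always satisfy $\|\chi(X)\|^2=N$. Assume that each coordinate of $\chi(X)$ is a fixed signed sum of at most $A$ indicators $\mathbf 1[I\subseteq X]$ with $|I|=r-1$. For an independent copy $X'$ of $X$, put $\rho=\langle\chi(X),\chi(X')\rangle/N$. Suppose that $t\ge1$, $t^2\le N\le d$, and*

$$\mathbb E\big[\rho^2e^{t^2|\rho|}\big]\le\frac{\kappa}{d},\qquad \gamma:=\frac{\varphi(t)\sqrt N}{d}\ge32A\varepsilon.\tag{2}$$

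*If $n\ge|U|+G/(32\varepsilon)$ and $m\ge C/\varepsilon^2$, then every $\varepsilon$-estimator uses $\Omega(Gt\sqrt N/\gamma)$ bits. Both $C$ and the implied constant depend only on $A$ and $\kappa$.*

**Proof:** *The stream.* Let $\alpha$ be the probability that a standard normal variable is at least $t$. The usual tail bounds give $\varphi(t)/(2t)\le\alpha\le\varphi(t)/t<1/4$. Take an ordered set $V$ of new items, divided into $G$ groups of size $\lfloor1/(2\alpha)\rfloor$. Since $\varphi(t)=\gamma d/\sqrt N\ge\gamma t$, we have $\alpha\ge\gamma/2$. Thus

$$G/(4\alpha)\le|V|\le G/\gamma\le G/(32\varepsilon).$$

For $v\in V$, draw independent standard Gaussian vectors $\xi_v\in\mathbb R^d$ and put $Z_v(X)=\langle\xi_v,\chi(X)\rangle/\sqrt N$. To generate a transaction, draw $X$ and add from each group the first item $v$ with $Z_v(X)\ge t$, if there is one. The width is at most $\ell$. The stream consists of $m$ such transactions, drawn independently given the vectors $\xi_v$.

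Let $\omega_v(X)$ indicate that no item $u$ preceding $v$ in its group has $Z_u(X)\ge t$. It depends only on $X$ and the vectors $\xi_u$ with $u<v$. By the union bound, its expectation is at least $1/2$ for every $X$. Define

$$c_v=\gamma^{-1}\,\mathbb E_X\big[\omega_v(X)\,(\mathbf 1[Z_v(X)\ge t]-\alpha)\,\chi(X)\big]\in\mathbb R^d.$$

*Two moments.* A standard normal $Z$ satisfies $\mathbb E[Z(\mathbf 1[Z\ge t]-\alpha)]=\varphi(t)$. Hence

$$\mathbb E\langle\xi_v,c_v\rangle\ge\frac{\sqrt N\varphi(t)}{2\gamma}=\frac d2.\tag{3}$$

Let $\Phi(u)$ be the probability that two jointly Gaussian standard variables with correlation $u$ are both at least $t$. It is continuous on $[-1,1]$ and $\Phi(0)=\alpha^2$. By Plackett's identity [19], for $|u|<1$,

$$\Phi'(u)=\frac{e^{-t^2/(1+u)}}{2\pi\sqrt{1-u^2}}\le\frac{\varphi(t)^2e^{t^2|u|}}{\sqrt{1-u^2}}.$$

Integrating and using $\arcsin|\rho|\le2|\rho|$ gives $|\Phi(\rho)-\alpha^2|\le2\varphi(t)^2|\rho|e^{t^2|\rho|}$. Since $\omega_v$ is independent of $\xi_v$ and bounded by 1,

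$$\mathbb E\|c_v\|^2\le\gamma^{-2}\,\mathbb E_{X,X'}\big[N|\rho|\,|\Phi(\rho)-\alpha^2|\big]\le\frac{2N\varphi(t)^2\kappa}{\gamma^2d}=2\kappa d.\tag{4}$$

*Decoding.* Choose a constant $H\ge1$ with $3^{1/4}(2\kappa)^{3/4}/\sqrt H\le1/16$, and put $\delta=1/(16H)$. Each coordinate of $\gamma c_v$ is a signed sum of at most $A$ probabilities $\Pr[I\cup\{v\}\subseteq T]$ for a generated transaction $T$, minus a number determined by $(\xi_u)_{u<v}$.

Take $O(\log(A/\delta))$ independent summaries of the stream and use median answers. Let $s$ be their total number of bits. Given the stream, each support is then estimated within $\varepsilon m$, except with probability $\delta/(2A)$. If $m\ge A/(2\delta\varepsilon^2)$, Chebyshev's inequality shows that each relative support is within $\varepsilon$ of its probability, except with probability $\delta/(2A)$.

So from the summaries and $(\xi_u)_{u<v}$ we can estimate any coordinate of $c_v$ within $2A\varepsilon/\gamma\le1/16$. Conditioned on all the Gaussian vectors, this fails with probability at most $\delta$. Truncate each estimate to $[-H,H]$ and call the resulting vector $y_v$.

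Choose $v$ and a coordinate uniformly at random, and let $\xi,c,y$ be the corresponding entries. Then

$$|y-c|\le\tfrac1{16}+2H\cdot\mathbf 1[\text{failure}]+|c|^{3/2}/\sqrt H.$$

By Hölder's inequality and (4), $\mathbb E[|\xi||c|^{3/2}]\le3^{1/4}(2\kappa)^{3/4}$. Together with (3) and $\mathbb E|\xi|\le1$, this yields $\mathbb E[\xi y]\ge\frac12-\frac1{16}-\frac18-\frac1{16}=\frac14$. That is,

$$\mathbb E\sum_v\langle\xi_v,y_v\rangle\ge|V|d/4.\tag{5}$$

*Counting states.* Fix all coins of the estimator, which are independent of the Gaussian vectors. For each fixed $s$-bit string $z$, let $y_v(z)$ be the vector decoded from $z$. It is a function of $(\xi_u)_{u<v}$ and has squared norm at most $H^2d$. Integrating out the Gaussian vectors in reverse order gives, for every $\beta>0$,

$$\mathbb E\exp\Big(\beta\sum_v\langle\xi_v,y_v(z)\rangle\Big)\le\exp(\beta^2H^2|V|d/2).$$

Sum over the $2^s$ strings, apply Jensen's inequality and optimize $\beta$. We obtain

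$$\mathbb E\max_z\sum_v\langle\xi_v,y_v(z)\rangle\le H\sqrt{2|V|ds}.$$

Comparison with (5) gives $s\ge|V|d/(32H^2)$. Finally, $|V|d\ge Gdt/(4\varphi(t))=Gt\sqrt N/(4\gamma)$. □

We can now prove the main result.

**Theorem 1** *Fix $r\ge2$ and let $\ell\ge r$. The following hold with constants that depend only on $r$.*

*(a) There is a one-pass $\varepsilon$-estimator with $O(\Psi(\ell,\varepsilon)+\log(nm))$ bits. It does not need to know $m$, and its update and query times are polynomial in $\ell$, $1/\varepsilon$ and $\log(nm)$.*

*(b) There are $\varepsilon_r,C_r>0$ such that for $\varepsilon\le\varepsilon_r$, $n\ge\ell/\varepsilon$ and $m\ge C_r/\varepsilon^2$, every $\varepsilon$-estimator uses $\Omega(\Psi(\ell,\varepsilon))$ bits.*

**Proof:** (a) The function $\Psi(\ell,1/D)/D$ is nondecreasing and at least $\ell$. Changing $\varepsilon$ by a constant factor changes $\Psi$ by a constant factor. By Lemma 5, it suffices to achieve expected error $O(D)$ on $D$-short streams with

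$$O\Big(\ell D\min\big\{D,\ \sqrt{L\log(2+K)},\ L\big\}\Big)\ \text{ bits},\qquad K=D^2/L.$$

Lemma 4 with $\theta=1$ achieves the first term, and Lemma 3 achieves the third. We may therefore assume that the second term is strictly smallest. Then $K>1$ and $\log(2+K)<L$. If we can use names of $\lambda=O(\ell\log(2+K))$ bits, then $Q+\lambda=O(\ell L)$ and Lemma 2 gives the required bound.

If $K\ge D$, the ordinary names of $O(\ell\log(2D))$ bits are short enough.

Suppose that $K<D$, so that $D<L$. Let $1/\theta$ be the largest power of two not exceeding $K$. Count all single items exactly. An item becomes *active* immediately after the transaction in which its count reaches $\theta D^2$. We record that time and number the active items in order of activation. This takes $O(\ell D\log(2\ell D))=O(\ell D\sqrt L)$ bits, since $\ell,D\le L$.

At most $\ell/\theta$ items become active. Restrict each arriving transaction to the items that are already active, and feed it to the algorithm of Lemma 2 using the new numbers. Names now have $O(\ell\log(2/\theta))=O(\ell\log(2+K))$ bits. In parallel, run the algorithm of Lemma 4 on the unrestricted stream. Since $D=\sqrt{KL}$ and $K>1$, it uses

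$$O\big(\ell L\log(2+K)\big)=O\Big(\ell D\sqrt{L\log(2+K)}\Big)$$

bits.

Given $I$, consider the prefix that ends when the last item of $I$ becomes active. If some item of $I$ never does, take the whole stream. The support of $I$ in this prefix is at most $\theta D^2$, so Lemma 4 estimates it. The remaining support is zero if some item is inactive. Otherwise it is exactly the support of $I$ in the restricted stream, which Lemma 2 estimates. The prefix and the restricted stream do not depend on the coins of these two algorithms, so the expected error is $O(D)$.

Every step enumerates polynomially many itemsets or counters, which gives the time bound.

(b) Put $q=r-1$ and $G=\lfloor\ell/r\rfloor$. Let $w\le G$ and $b$ be positive integers, chosen below. There are $q$ parts with $w$ slots each. Every slot has its own $2b$ items, labelled by a colour in $\{1,\dots,b\}$ and a sign. The set $X$ contains an independent uniformly random item from each slot, so $|X|=qw\le\ell-G$.

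Encode part $j$ by a vector $x_j\in\{0,\pm1\}^{wb}$ that has the chosen sign at each chosen pair of slot and colour. Put

$$\chi(X)=x_1\otimes\cdots\otimes x_q.$$

Then $N=w^q$, $d=(wb)^q$ and $A=2^q$.

We claim that the first condition in (2) holds with $\kappa=e^r$ whenever $t^2\le w^q$ and $b\ge e^{t^2}$. Let $k_j$ be the number of slots of part $j$ in which $X$ and $X'$ have the same colour. These are independent $\mathrm{Bin}(w,1/b)$ variables. We have $|\rho|\le\prod_j(k_j/w)$, and the mean of $\rho^2$ over the signs is $\prod_j(k_j/w^2)$.

For any function $F$ we have $\mathbb E[k_jF(k_j)]=(w/b)\,\mathbb EF(1+k_j')$, where $k_j'\sim\mathrm{Bin}(w-1,1/b)$. With independent $k_j'$, it follows that

$$\mathbb E\big[\rho^2e^{t^2|\rho|}\big]\le\frac1d\,\mathbb E\exp\Big(t^2\prod_j\frac{1+k'_j}{w}\Big).$$

All factors of the product lie in $[0,1]$, so the product is at most $w^{-q}+\sum_jk_j'/w$. Moreover,

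$$\mathbb E\,e^{t^2k_j'/w}\le\exp\big(w(e^{t^2/w}-1)/b\big)\le\exp\big((e^{t^2}-1)/b\big)\le e.$$

Hence $\mathbb E[\rho^2e^{t^2|\rho|}]\le e^{1+q}/d$, as claimed.

To choose the parameters, put $\eta=32\cdot2^q\varepsilon$, and let $\varepsilon_r$ be small enough that $\eta\le e^{-2r}$. Let $w$ be the largest integer at most $G$ with $\eta w^{q/2}\le e^{-2r}$, and put

$$t^2=\min\Big\{w^q,\ \frac1{2r}\ln\frac1{\eta w^{q/2}}\Big\},\qquad b=\Big\lfloor\Big(\frac{\varphi(t)}{\eta w^{q/2}}\Big)^{1/q}\Big\rfloor .$$

Then $t\ge1$ and $\varphi(t)\ge e^{-2t^2}$. Therefore $b\ge\lfloor e^{2t^2}\rfloor\ge e^{t^2}$. The choice of $b$ places $\gamma=\varphi(t)/(b^qw^{q/2})$ in $[\eta,2^q\eta]$. Also, $|U|=2qwb\le2\ell/\eta$, so $n\ge\ell/\varepsilon$ items suffice. Lemma 6 gives the lower bound

$$\Omega\big(\ell\,t\,w^{q/2}/\varepsilon\big).$$

If $w<G$, maximality of $w$ gives $w^{q/2}=\Omega(1/\varepsilon)$, and the bound is $\Omega(\ell/\varepsilon^2)$. If $w=G$, then $w^q=\Theta(L)$ and $t^2=\Omega(\min\{L,\log(2+1/(\varepsilon^2L))\})$. In both cases the bound is $\Omega(\Psi)$. □

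The square-root saving persists when $r$ is not fixed.

**Theorem 2** *Let $2\le r\le\ell$. There is a one-pass $\varepsilon$-estimator with*

$$O\big(\sqrt{Q\ell\log(1/\varepsilon)}\,/\varepsilon+\log(nm)\big)$$

*bits. If $\varepsilon\le\ell^{-5r}$, $n\ge\ell/\varepsilon$ and $m\ge C/\varepsilon^2$, every $\varepsilon$-estimator uses $\Omega(\sqrt Q/(\ell\varepsilon))$ bits. All constants are absolute.*

**Proof:** On $D$-short streams, take $\lambda=O(\ell\log(2D))$. Use Lemma 2 if $\lambda\le Q$, and Lemma 3 otherwise. Either way the space is $O(D\sqrt{Q\lambda})$, and Lemma 5 gives the upper bound.

For the lower bound, choose $q\in\{1,\dots,r-1\}$ to maximize $N=\binom{\ell-1}{q}$. Then $Q\le\ell^2N$. We apply Lemma 6 to itemsets of size $q+1$, with $G=t=A=1$. Put

$$b=\Big\lfloor\big(\varphi(1)/(32\varepsilon\sqrt N)\big)^{1/q}\Big\rfloor.$$

Since $N\le\ell^q$ and $\varepsilon\le\ell^{-5r}$, we have $b\ge\ell^2$.

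Take $\ell-1$ slots with $b$ items each, and let $X$ contain an independent uniformly random item from each slot. The coordinates of $\chi(X)$ are the indicators $\mathbf 1[I\subseteq X]$ for the $d=Nb^q$ sets $I$ of $q$ items from distinct slots. The inner product $N\rho$ counts the $q$-sets of slots on which $X$ and $X'$ agree. Summing over pairs of such sets gives

$$\mathbb E(N\rho)^2=Nb^{-q}\sum_i\binom qi\binom{\ell-1-q}{i}b^{-i}\le Nb^{-q}\sum_i\frac{(\ell^2/b)^i}{i!}\le eNb^{-q}.$$

Thus the first condition in (2) holds with $\kappa=e^2$. Furthermore, $32\varepsilon\le\gamma\le32\varepsilon(1+1/b)^q\le32e\varepsilon$ and $|U|\le\ell/(32\varepsilon)$. Lemma 6 gives $\Omega(\sqrt N/\varepsilon)$. □

**On listing the frequent itemsets.** Mining requires all estimates to be correct at once. Theorem 1(b) applies to this stronger guarantee as well, so under its assumptions the next bound is optimal up to logarithmic factors.

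**Corollary 1** *For fixed $r$, one pass and*

$$O\Big(\big(\Psi+\log(nm)\big)\log\frac{\ell}{\varepsilon\delta}+\frac\ell\varepsilon\log(nm)\Big)$$

*bits suffice to estimate all supports simultaneously within $\varepsilon m$, with probability $1-\delta$. For any $\phi>2\varepsilon$, one can then list all itemsets with support at least $\phi m$ and none with support below $(\phi-2\varepsilon)m$.*

**Proof:** The Misra–Gries algorithm [17] with $\lceil\ell/\varepsilon\rceil$ counters deterministically retains every item with support above $\varepsilon m$. Answer zero for itemsets that contain an unretained item. At most $\lceil\ell/\varepsilon\rceil^r$ itemsets remain. For these, use the median of $O(\log(\ell/(\varepsilon\delta)))$ independent estimators and a union bound. List the itemsets whose estimate is at least $(\phi-\varepsilon)m$. □

**On similarity in skewed streams.** The Jaccard similarity of two items is

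$$J(u,v)=\frac{f(\{u,v\})}{f(\{u\})+f(\{v\})-f(\{u,v\})}.$$

The problem in [14] is to return a $(1\pm\varepsilon)$-approximation when $J\ge\tau$, and a value at most $(1+\varepsilon)\tau$ otherwise. Additive error $\varepsilon\tau$ meets both requirements.

**Corollary 2** *Let $\varepsilon,\tau,\delta\in(0,1)$. Consider a $(k,\beta)$-skewed transactional stream, where $m$ and the constant $\beta$ are known. With probability $1-\delta$, one pass and*

$$O\Big(\frac{k\sqrt\ell}{\varepsilon\tau}\log\frac k\delta\,\log^2(nm)\Big)$$

*bits suffice to estimate $J(u,v)$ within $\varepsilon\tau$ for all pairs among the $k$ most frequent items.*

**Proof:** Run Misra–Gries on single items with $k'=k+\lceil2\beta k\rceil$ counters. It never overestimates, and it underestimates by at most $\sum_{i>k}f_i/(k'-k)\le f_k/2$ [4]. This holds at all times, because the tail sum of a prefix is at most that of the whole stream.

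For each power of two $F\le4m$, form a filtered stream by deleting from each arriving transaction the items whose current counter exceeds $F$. Items with support at most $F$ are never deleted. If $F\ge f_k$, each item passes the filter at most $F+f_k/2+1\le3F$ times. The filtered stream then has at most $W=(3+\beta)kF$ item occurrences, and at most $\ell W$ occurrences of itemsets of size at most two.

Put $\Delta=\varepsilon\tau F/40$. Run RESIDUALSKETCH on the filtered stream with $r=2$, with $1/p=\max\{1,\lfloor\Delta/\sqrt\ell\rfloor\}$, and with $B$ the smallest power of two that is at least $10\sqrt\ell\,W/\Delta$. Ignore empty transactions, and abandon the run if its sample exceeds $10pW$ items. Since $p\le2\sqrt\ell/\Delta$, every run uses $O(k\sqrt\ell/(\varepsilon\tau))$ words of $O(\log(nm))$ bits.

For $F\ge f_k$, Lemma 1 and Markov's inequality show that a run answers a given query within $\Delta$ with probability at least $4/5$. We take medians of $O(\log(k/\delta))$ runs.

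Given $u,v$ among the top $k$, let $\mu$ be the larger of their supports. Let $F$ be the smallest power of two that is at least twice the larger of their counters. Then $f_k\le\mu\le F<4\mu$, so neither item was filtered at scale $F$. With probability $1-\delta$, for all pairs, the three supports defining $J(u,v)$ are estimated within the corresponding $\Delta$. The error in their ratio is then at most $4\Delta/(F/4-3\Delta)<\varepsilon\tau$. □

**Comparison to sampling and counting.** The two classical bounds meet at $\varepsilon=1/L$, where both equal $\ell L^2$. There the optimum is $\Theta(\ell L^{3/2}\sqrt{\log L})$. For triples this is $\ell^4\sqrt{\log\ell}$ instead of $\ell^5$.

For similarity, min-wise sampling takes $s=\Theta(1/(\varepsilon^2\tau))$ samples per item, so the algorithm of [14] uses space about $(k+\ell)/(\varepsilon^2\tau)$. Up to logarithmic factors, Corollary 2 improves on this by a factor of at least $1/(\varepsilon\sqrt\ell)$ when $\varepsilon<\ell^{-1/2}$. Unlike [14], it requires the items of a transaction to arrive together.
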